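# A SHORT PROOF OF THE ERMOL'EV–NORKIN THEOREM ON THE STOCHASTIC GENERALIZED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. THE PROBLEM AND THE KNOWN CONVERGENCE PROOFS

Consider the problem

$$\text{minimize } [F(x)=\mathbf E f(x,\theta)] \tag{1}$$

subject to

$$x\in X=\{x\in R^n \mid \psi(x)\le 0\}, \tag{2}$$

where $\theta$ is a random parameter, $F$ and $\psi$ are generalized differentiable functions, the constraint is regular, and $X$ is compact. Neither convexity nor smoothness is assumed.

Ermol'ev and Norkin [1, Theorem 5.1] studied the method that steps against the average of a bounded number of recent stochastic generalized gradients and then projects onto $X$. Under the usual conditions on the noise and the step sizes, they showed that almost surely the lowest limit points of the iterates are stationary and the limiting values of $F$ fill an interval of stationary values. If the stationary values contain no interval, all limit points are stationary.

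Results of this kind have been proved in two ways. The proof in [1] estimates the decrease of $F$ along the iterates. It needs a lemma from [2] on averages of vectors in a convex set, a family of auxiliary noise-free trajectories, and a stability lemma for these trajectories.

The other way passes to a differential inclusion [3–5]. It was applied to generalized differentiable functions by Ruszczyński [6], for convex $X$ and a different averaging rule. Bolte, Le, and Pauwels [7] applied it, without constraints, to the wider class of path-differentiable functions, which we do not treat. This approach needs compactness of the interpolated trajectories, a proof that their limits solve the inclusion, and a chain rule along curves.

We give a proof that needs none of these tools. Near a nonstationary point $y$, take a point $z$ slightly downhill from $y$. As long as $F$ stays above a level just below $F(y)$, the generalized gradients and the normals to $X$ point away from $z$, as they would in a convex problem with solution $z$. Apart from a convergent noise series, the squared distance to $z$ therefore falls in proportion to the step sizes. This one estimate keeps the iterates near $y$ and forces $F$ to drop. The only outside results used are the separation of a point from a compact convex set and the convergence of $L^2$-bounded martingales.

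The squared-distance estimate is the classical one for convex problems [8–10]. For weakly convex functions, Davis and Drusvyatskiy [11] use the distance to a proximal point. In [12, 13], semismoothness is used to show that subgradients point away from an active manifold or a solution set. The passage from local descent to the final assertions follows the scheme of Nurminskii [14], in the form used in [1]. Our contribution is the choice of $z$ in Lemma 2.1 and its use in Lemma 3.1, which we have not met in earlier work.

Section 2 proves the local inequalities. Section 3 treats a deterministic method with errors. Section 4 shows that almost every run of the stochastic method is a run of this deterministic method.

## 2. GENERALIZED DIFFERENTIABLE FUNCTIONS NEAR A NONSTATIONARY POINT

**Definition 2.1** [2, 15]. A function $f:R^n\to R$ is generalized differentiable if there is an upper semicontinuous mapping $\partial f$ with nonempty convex compact values such that, for every $y$,

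$$f(x)=f(y)+\langle g,x-y\rangle+o(\|x-y\|)\quad\text{as } x\to y, \tag{3}$$

uniformly in $g\in\partial f(x)$.

The mapping $\partial f$ is bounded on compact sets, so $f$ is continuous. We fix any such mappings $\partial F$ and $\partial\psi$; they need not be the Clarke subdifferentials. Throughout the paper, $X$ is compact and the constraint is regular:

$$0\notin\partial\psi(x)\quad\text{whenever }\psi(x)=0. \tag{4}$$

For $x\in X$ put

$$N_X(x)=\begin{cases}\{\lambda d\mid \lambda\ge0,\ d\in\partial\psi(x)\}, & \psi(x)=0,\\ \{0\}, & \psi(x)<0.\end{cases}$$

By (4), this is a closed convex cone. As in [1], the stationary points, the stationary values, and the projector are

$$X^*=\{x\in X\mid 0\in\partial F(x)+N_X(x)\},\qquad F^*=F(X^*),$$

$$\Pi_X(w)=\{u\in X\mid w-u\in N_X(u)\}.$$

**LEMMA 2.1.** Let $y\in X\setminus X^*$. For every sufficiently small $\tau>0$ there are a point $z$ with $\|z-y\|=\tau$ and a number $\eta>0$ such that, on the ball $B=\{x\mid\|x-z\|\le3\tau\}$,

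$$\langle g,x-z\rangle\ge F(x)-F(y)+3\eta\qquad\text{for } x\in B,\ g\in\partial F(x), \tag{5}$$

$$\langle h,x-z\rangle\ge0\qquad\text{for } x\in B\cap X,\ h\in N_X(x). \tag{6}$$

**Proof.** Let $K=\partial F(y)$ if $\psi(y)<0$, and $K=\operatorname{conv}(\partial F(y)\cup\partial\psi(y))$ if $\psi(y)=0$. This compact convex set does not contain $0$. In the first case this is the hypothesis $y\notin X^*$. In the second, an equality $\alpha g+(1-\alpha)d=0$ with $g\in\partial F(y)$, $d\in\partial\psi(y)$, $\alpha\in[0,1]$ contradicts (4) if $\alpha=0$, and contradicts $y\notin X^*$ if $\alpha>0$.

Hence there are a unit vector $p$ and a number $\gamma>0$ with $\langle v,p\rangle>4\gamma$ for all $v\in K$. Put

$$z=y-\tau p,\qquad \eta=\gamma\tau .$$

Every $x\in B$ satisfies $\|x-y\|\le4\tau$. So for small $\tau$ and all $x\in B$, $g\in\partial F(x)$, upper semicontinuity gives $\langle g,p\rangle>4\gamma$, and the remainder in (3) is at most $\eta$. Therefore

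$$\langle g,x-z\rangle=\langle g,x-y\rangle+\tau\langle g,p\rangle\ge F(x)-F(y)-\eta+4\eta,$$

which is (5).

If $\psi(y)=0$, the same computation for $\psi$ gives $\langle d,x-z\rangle\ge3\eta$ whenever $x\in B$, $\psi(x)=0$, and $d\in\partial\psi(x)$. This implies (6). If $\psi(y)<0$, then $\psi<0$ on $B$ for small $\tau$, and (6) is trivial. Q.E.D.

**COROLLARY 2.1.** The sets $X^*$ and $F^*$ are compact.

**Proof.** Let $y\in X\setminus X^*$. For $x\in X$ close to $y$, inequalities (5) and (6) give $\langle g+h,x-z\rangle>0$ for all $g\in\partial F(x)$, $h\in N_X(x)$. Thus $x\notin X^*$, so $X^*$ is closed. Q.E.D.

**Remark 2.1.** Every point $u\in X$ nearest to $w$ belongs to $\Pi_X(w)$. If $\psi(u)<0$, then $u=w$. If $\psi(u)=0$ and $w-u\notin N_X(u)$, then, as above, some vector $p$ has a positive scalar product with $u-w$ and with all of $\partial\psi(u)$. For small $t>0$ the point $u-tp$ is then closer to $w$, and it is feasible by (3) and upper semicontinuity. This is a contradiction.

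## 3. DETERMINISTIC GENERALIZED GRADIENT METHOD WITH ERRORS

Consider a sequence such that

$$x^0\in X,\qquad x^{k+1}\in\Pi_X\big(x^k-\rho_k(g^k+e^k)\big), \tag{7}$$

$$g^k\in\operatorname{conv}\{g\in\partial F(x)\mid\|x-x^k\|\le\delta_k\},\qquad\|x^{k+1}-x^k\|\le\delta_k, \tag{8}$$

$$\delta_k\to0,\qquad\rho_k\ge0,\qquad\sum_k\rho_k=\infty, \tag{9}$$

where the errors $e^k$ are such that

$$\text{the series }\ \sum_k\rho_ke^k\ \text{ and }\ \sum_k\rho_k\langle e^k,x^{k+1}\rangle\ \text{ converge.} \tag{10}$$

**Remark 3.1.** With $e^k=0$, $\rho_k\to0$, and nearest-point projection, these conditions cover the deterministic method of [1, Theorem 4.1], which extends Dorofeev's results [16] for quasidifferentiable functions. Condition (8) also allows gradients taken at nearby points, as in [1, Remark 4.2].

**THEOREM 3.1.** Let $F$ and $\psi$ be generalized differentiable, let $X$ be compact, and let (4) and (7)–(10) hold. Put $a=\liminf F(x^k)$ and $b=\limsup F(x^k)$. Then:

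(i) the limit points of $\{x^k\}$ at which $F$ is smallest belong to $X^*$;

(ii) the limit points of $\{F(x^k)\}$ form the interval $[a,b]$, and $[a,b]\subseteq F^*$;

(iii) if $F^*$ contains no interval of positive length, then $\{F(x^k)\}$ converges to a point of $F^*$, and the limit points of $\{x^k\}$ form a connected subset of $X^*$.

The proof rests on the following fact: after a late visit near a nonstationary point, $F$ falls by a fixed amount before it can rise appreciably.

**LEMMA 3.1.** Let $k_j\to\infty$, $x^{k_j}\to y\notin X^*$, and $\varepsilon>0$. Then there is $\eta>0$ such that for every sufficiently large $j$ some index $l_j>k_j$ satisfies

$$F(x^{l_j})<F(y)-\eta,\qquad F(x^k)<F(y)+\varepsilon\quad\text{for } k_j\le k\le l_j .$$

**Proof.** Take $\tau,z,\eta,B$ from Lemma 2.1, with $\tau$ so small that $F<F(y)+\varepsilon$ on $B$. Let $\Gamma$ bound the norms of the generalized gradients of $F$ on $B$. The set

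$$D=\{x\mid\|x-z\|\le2\tau,\ F(x)\ge F(y)-\eta\}$$

is a neighborhood of $y$.

Let $k$ be large and $x^k\in D$. Then $x^{k+1}\in B$, and every $x$ with $\|x-x^k\|\le\delta_k$ also lies in $B$. For such $x$ and $g\in\partial F(x)$, inequality (5) gives

$$\langle g,x^{k+1}-z\rangle\ge\langle g,x-z\rangle-2\Gamma\delta_k\ge2\eta-|F(x)-F(x^k)|-2\Gamma\delta_k\ge\eta .$$

The last step holds for large $k$ because $F$ is uniformly continuous on $B$. Taking convex combinations, we get $\langle g^k,x^{k+1}-z\rangle\ge\eta$.

By (7), $x^k-x^{k+1}=\rho_k(g^k+e^k)+h^k$ with $h^k\in N_X(x^{k+1})$. By (6), $\langle h^k,x^{k+1}-z\rangle\ge0$. Hence, for all large $k$ with $x^k\in D$,

$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|x^k-z\|^2-2\langle x^k-x^{k+1},x^{k+1}-z\rangle\\&\le\|x^k-z\|^2-2\eta\rho_k-2\rho_k\langle e^k,x^{k+1}-z\rangle .\end{aligned} \tag{11}$$

For large $j$ we have $x^{k_j}\in D$. Let $l_j\le\infty$ be the first index after $k_j$ at which the sequence is outside $D$. Summing (11), we obtain for every finite $k\in[k_j,l_j]$

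$$\|x^k-z\|^2+2\eta\sum_{t=k_j}^{k-1}\rho_t\le\|x^{k_j}-z\|^2-2\sum_{t=k_j}^{k-1}\rho_t\langle e^t,x^{t+1}-z\rangle\le2\tau^2. \tag{12}$$

The last inequality holds for large $j$: we have $\|x^{k_j}-z\|\to\tau$, and by (10) the sum involving $e^t$ tends to zero uniformly in $k$.

Since $\sum\rho_t=\infty$, inequality (12) shows that $l_j$ is finite. It also shows that $\|x^k-z\|<2\tau$ for $k_j\le k\le l_j$. All these points therefore lie in $B$, where $F<F(y)+\varepsilon$. Moreover, $x^{l_j}$ can be outside $D$ only because $F(x^{l_j})<F(y)-\eta$. Q.E.D.

**Proof of Theorem 3.1.**

1°. Since $X$ is compact, the minimum of $F$ over the limit points of $\{x^k\}$ is attained and equals $a$. If a limit point $y$ with $F(y)=a$ were outside $X^*$, Lemma 3.1 would give $a\le F(y)-\eta$, which is impossible. This proves (i) and shows that $a\in F^*$.

2°. Let $a<c<b$ and $\varepsilon=(b-c)/2$. The values $F(x^k)$ are infinitely often below $c$ and infinitely often above $c+\varepsilon$. So there are indices $k_j<q_j$, with $k_j\to\infty$, such that

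$$F(x^{k_j})\le c<F(x^k)\quad\text{for } k_j<k\le q_j,\qquad F(x^{q_j})>c+\varepsilon .$$

Passing to a subsequence, assume that $x^{k_j}\to y$. By (8) and (9), also $x^{k_j+1}\to y$, so $F(y)=c$.

Suppose that $y\notin X^*$, and take $l_j$ from Lemma 3.1. We cannot have $l_j\le q_j$, because $F(x^{l_j})<c$. We cannot have $l_j>q_j$, because $F(x^{q_j})>c+\varepsilon$. Hence $y\in X^*$.

Thus every $c\in(a,b)$ is a limit point of $\{F(x^k)\}$ and belongs to $F^*$. Together with 1° and Corollary 2.1, this proves (ii).

3°. If $F^*$ contains no interval of positive length, then $a=b\in F^*$ by (ii). All limit points of $\{x^k\}$ then have the same value of $F$, so they lie in $X^*$ by (i).

If the set of limit points were disconnected, it would split into two nonempty compact parts at a distance $3r>0$. Since the steps tend to zero, the sequence would infinitely often be at distance at least $r$ from both parts. It would then have a limit point in neither part, which is impossible. Q.E.D.

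## 4. STOCHASTIC GENERALIZED GRADIENT METHOD WITH AVERAGING

The method of [1] generates random vectors

$$x^0\in X,\qquad x^{k+1}\in\Pi_X(w^k),\qquad w^k=x^k-\rho_ks^k, \tag{13}$$

$$s^k=\frac1{n_k}\sum_{i=k-n_k+1}^{k}\xi^i,\qquad1\le n_k\le\min\{m,k+1\}. \tag{14}$$

Here $m$ is a fixed integer, and $n_k$ and $\rho_k$ are nonrandom. With $\mathcal F_i=\sigma(x^0,\dots,x^i)$, we assume that

$$\mathbf E\{\xi^i\mid\mathcal F_i\}\in\partial F(x^i)\ \text{ almost surely},\qquad\mathbf E\|\xi^i\|^2\le C^2, \tag{15}$$

$$\rho_k\ge0,\qquad\sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2<\infty . \tag{16}$$

The projection is chosen so that

$$\|x^{k+1}-w^k\|\le\|x^k-w^k\|. \tag{17}$$

By Remark 2.1, any nearest point of $X$ to $w^k$ will do.

**Remark 4.1.** In [1] it is also assumed that $\|\xi^i\|\le C$ and that $\rho_k$ is monotone. We need neither assumption.

Compactness of $X$ and inequality (17) are not listed in the statement of [1, Theorem 5.1], but its proof uses both, the latter to bound the normal vectors. Neither can simply be omitted. For $F(x)=e^x$ on $X=R$, exact gradients give $F(x^k)\to0$, although $F^*$ is empty. For $F(x)=x$, $\psi(x)=(x^2-1)(x^2-4)$, and $\rho_k\le2$, rule (13) without (17) allows $x^k=(-1)^k$.

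**THEOREM 4.1** (Ermol'ev and Norkin). Let $F$ and $\psi$ be generalized differentiable, let $X$ be compact, and let (4) and (13)–(17) hold. Then, almost surely:

(i) the limit points of $\{x^k\}$ at which $F$ is smallest belong to $X^*$;

(ii) the limit points of $\{F(x^k)\}$ form an interval, possibly a single point, contained in $F^*$;

(iii) if $F^*$ contains no interval of positive length, then $\{F(x^k)\}$ converges to a point of $F^*$, and the limit points of $\{x^k\}$ form a connected subset of $X^*$.

**Proof.** By Theorem 3.1, it suffices to verify (7)–(10) almost surely for

$$g^k=\frac1{n_k}\sum_{i=k-n_k+1}^{k}\mathbf E\{\xi^i\mid\mathcal F_i\},\qquad e^k=\mathbf E\{s^k\mid\mathcal F_{k+1}\}-g^k,$$

$$\delta_k=\sum_{i=\max\{0,\,k-m+1\}}^{k}\|x^{i+1}-x^i\| .$$

We condition $s^k$ on $\mathcal F_{k+1}$ because the iterates need not determine the vectors $\xi^i$.

1°. Given $x^0,\dots,x^{k+1}$, the conditional distribution of $x^k-\rho_ks^k-x^{k+1}$ is concentrated on the closed convex set $N_X(x^{k+1})$. Its mean $x^k-\rho_k(g^k+e^k)-x^{k+1}$ therefore lies in this set, which is (7). Condition (8) follows from (15) and the definition of $\delta_k$.

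2°. By (17), $\|x^{k+1}-x^k\|\le2\rho_k\|s^k\|$. By (15) and Jensen's inequality, $\mathbf E\|s^k\|^2\le C^2$ and $\mathbf E\|e^k\|^2\le4C^2$. Hence, by (16), the series

$$\sum_k\delta_k^2\qquad\text{and}\qquad\sum_k\rho_k^2\|e^k\|^2 \tag{18}$$

have finite expectations and so converge almost surely. In particular, (9) holds.

3°. Let $k\ge m$. The vector $e^k$ is $\mathcal F_{k+1}$-measurable. Every index $i$ in (14) is at least $k+1-m$, so $\mathbf E\{e^k\mid\mathcal F_{k+1-m}\}=0$. Thus, when $k$ runs through one residue class modulo $m$, both

$$\rho_ke^k\qquad\text{and}\qquad\rho_k\langle e^k,x^{k+1-m}\rangle$$

are martingale differences with respect to the $\sigma$-algebras $\mathcal F_{k+1}$. Their second moments are summable by 2° and the boundedness of $X$. By the martingale convergence theorem, both series converge almost surely over each of the $m$ classes, and hence over all $k\ge m$.

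Replacing $x^{k+1-m}$ by $x^{k+1}$ changes the $k$th term of the second series by at most $\rho_k\|e^k\|\delta_k$. These changes are summable by (18) and the Cauchy–Schwarz inequality. This proves (10). Q.E.D.

## REFERENCES

1. Yu. M. Ermol'ev and V. I. Norkin, "Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization," Cybern. Syst. Anal., **34**, No. 2, 196–215 (1998).
2. V. S. Mikhalevich, A. M. Gupal, and V. I. Norkin, Nonconvex Optimization Methods [in Russian], Nauka, Moscow (1987).
3. M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," SIAM J. Control Optim., **44**, No. 1, 328–348 (2005).
4. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., **20**, 119–154 (2020).
5. S. Majewski, B. Miasojedow, and E. Moulines, "Analysis of nonsmooth stochastic approximation: the differential inclusion approach," arXiv:1805.01916 (2018).
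6. A. Ruszczyński, "Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization," arXiv:1912.07580 (2019).
7. J. Bolte, T. Le, and E. Pauwels, "Subgradient sampling for nonsmooth nonconvex minimization," arXiv:2202.13744 (2022).
8. N. Z. Shor, Methods for Minimization of Nondifferentiable Functions and Their Applications [in Russian], Naukova Dumka, Kiev (1979).
9. Yu. M. Ermol'ev, Stochastic Programming Methods [in Russian], Nauka, Moscow (1976).
10. B. T. Polyak, An Introduction to Optimization [in Russian], Nauka, Moscow (1983).
11. D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim., **29**, No. 1, 207–239 (2019).
12. D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832 (2021).
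13. V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," arXiv:2201.04611 (2022).
14. E. A. Nurminskii, Numerical Methods for Solving Deterministic and Stochastic Minimax Problems [in Russian], Naukova Dumka, Kiev (1979).
15. V. I. Norkin, "Generalized-differentiable functions," Cybernetics, **16**, No. 1, 10–12 (1980).
16. P. A. Dorofeev, "Some properties of the generalized gradient method," Zh. Vychisl. Mat. Mat. Fiz., **25**, No. 2, 181–189 (1985).
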